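# Classification-Calibration of Multiclass Margin Losses Without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Scott (2024) proved that a permutation equivariant, relative margin-based (PERM) loss is classification-calibrated if its template and all truncations of the template are twice differentiable, strictly convex and semi-coercive, with everywhere negative gradient. We remove convexity and semi-coercivity, and we allow the gradient to vanish. It suffices that the template be non-increasing and that each truncation be smooth enough to have a nonzero derivative, of any order, wherever the two leading scores tie. In particular, a non-increasing template with real-analytic truncations is calibrated if and only if its binary truncation is nonconstant. We then determine the worst-case regret bound. If derivatives of odd order at most $m$ suffice, then under a growth condition a 01-regret of $\varepsilon$ forces a surrogate regret of order $\varepsilon^{(m+1)^2/2}$. This exponent is optimal for every number of classes $k\ge3$, whereas for $k=2$ the exponent is at most $m+1$.

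## 1 Introduction

A classifier with $k\ge 2$ labels is usually trained by fitting a vector of class scores under a surrogate loss and predicting the label with the highest score. The surrogate is *classification-calibrated* if nearly optimal scores must yield optimal predictions. For two classes, Bartlett et al. (2006) showed that a convex margin loss $\psi$ has this property exactly when $\psi'(0)$ exists and is negative.

The multiclass counterparts of margin losses are the PERM losses of Wang and Scott (2024). Each is determined by a symmetric function $\psi:\mathbb R^{k-1}\to\mathbb R$, its *template*. The main theorem of that paper (Theorem 4.7) states that *totally regular* PERM losses are calibrated. Total regularity requires the template, and each limit obtained by sending some margins to $+\infty$, to be nonnegative, twice differentiable, strictly convex and semi-coercive, with all partial derivatives negative everywhere. This excludes every bounded loss, and hence many of the losses used against label noise. Wang and Scott also ask whether the gradient condition can be localized as it is for two classes.

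We show that calibration follows from monotonicity and the behavior of the loss at ties. The reason is a parity phenomenon: the leading Taylor term of a monotone function has odd degree, while the leading term at a minimum cannot.

### 1.1 Our contributions

- **Theorem 3.2: a necessary and sufficient condition.** A monotone PERM loss with continuous truncations fails to be calibrated exactly when some truncation has an optimal score vector in which two labels of unequal probability tie for the top score.

- **Theorem 4.2: calibration without convexity.** Every *totally nonflat* PERM loss is calibrated. The first-order case already contains the main theorem of Wang and Scott (2024) and the Gamma-Phi theorem of Wang and Scott (2023). Corollary 4.4 settles the case of analytic truncations completely. Proposition 4.7 shows that nonflatness cannot be dropped and that none of the $k-1$ truncations can be left out.

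- **Theorems 5.2 and 5.3: the optimal regret exponent.** Losses of odd order $m$ with tempered derivatives satisfy a regret bound with exponent $(m+1)^2/2$. For $m=1$ this is a square-root bound on the excess 01-risk, with no convexity assumption. For every $k\ge3$ and odd $m\ge3$, we construct a single smooth loss attaining the exponent.

### 1.2 Background

Let $\mathcal L=(\mathcal L_1,\dots,\mathcal L_k):\mathbb R^k\to\mathbb R^k_{\ge0}$ be a loss and let $p$ be a probability vector. The conditional risk, its infimum and the conditional regret are
$$C_p(v)=\sum_y p_y\mathcal L_y(v),\qquad C_p^*=\inf_v C_p(v),\qquad \mathcal E_p(v)=C_p(v)-C_p^*.$$

**Definition 1.1** (Zhang, 2004). The loss $\mathcal L$ is *classification-calibrated* (CC) if $\inf\{\mathcal E_p(v):v_y=\max v\}>0$ whenever $p_y<\max p$.

This condition is equivalent to the transfer of consistency from the surrogate risk to the 01-risk under argmax prediction (Zhang, 2004; Wang and Scott, 2023). Wang and Scott (2024) use the formulation of Tewari and Bartlett (2007), which concerns the convex hull of the range of $\mathcal L$. Lemma A.4 verifies that Definition 1.1 implies that formulation.

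Following Steinwart (2007), we quantify calibration by the *calibration function*
$$\operatorname{cal}_{\mathcal L}(\varepsilon)=\inf\{\mathcal E_p(v):\ p\in\Delta^k,\ y\in[k],\ v_y=\max v,\ \max p-p_y\ge\varepsilon\}.$$

### 1.3 Related work

- **Convex losses.** Tewari and Bartlett (2007, Theorem 7) characterize calibration through the coordinate projections of a symmetric convex set. Wang and Scott (2024) verify this condition for totally regular losses, and we take the notions of template and truncation from them. Khurana et al. (2025) treat general discrete targets, for differentiable convex surrogates whose components have nonempty compact sets of minimizers.

- **Nonconvex losses.** Lin (2004), for two classes, and Zhang (2004, Theorem 5), for pairwise comparison losses, analyze exact minimizers by exchanging two scores and applying a first-derivative test at a tie. The work closest to ours is Wang and Scott (2023). It proves calibration of Gamma-Phi losses with an unbounded outer function of positive derivative, by extracting a convergent block of scores from a divergent minimizing sequence. We use both the exchange argument and the idea of extracting a block. Other results concern particular functions of the softmax output (Ghosh et al., 2017; Mao et al., 2023). We assume no algebraic form for the template, and we treat ties at which the first-derivative test gives no information.

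- **Regret exponents.** Ávila Pires and Szepesvári (2016) compute calibration functions for several multiclass families. Frongillo and Waggoner (2021) show that sufficiently smooth and curved surrogates cannot have a rate better than the square root. Mao et al. (2024) prove an exact square-root rate for binary margin, comp-sum and constrained losses built from a nondegenerate convex function. To our knowledge, the exponent $(m+1)^2/2$ and the resulting separation between $k=2$ and $k\ge3$ are new.

### 1.4 Notations

We write $[k]=\{1,\dots,k\}$, $\Delta^k$ for the probability simplex, $e_i$ for the standard basis vectors and $\mathbf 1$ for the all-ones vector. The symbol $\succeq$ denotes the entrywise order, and the norm of a vector is its maximum norm. A function of several variables is *non-increasing* if it is so in each variable. We put $\operatorname{osc}_Q f=\sup_Qf-\inf_Qf$.

## 2 Monotone PERM losses

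By Wang and Scott (2024, Theorem 2.5), the PERM losses are exactly those of the form
$$\mathcal L_y(v)=\psi\big((v_y-v_j)_{j\ne y}\big)$$
with $\psi$ symmetric. The reader may take this as the definition. Permuting the scores permutes the components of $\mathcal L$, and adding a constant to all scores changes nothing.

**Definition 2.1.** A PERM loss is *monotone* if its template is nonnegative and non-increasing. For $n\in\{2,\dots,k\}$, its *$n$-ary truncation* $\mathcal L^{(n)}$ is the PERM loss with template
$$\psi^{(n)}(z)=\inf_{w\in\mathbb R^{k-n}}\psi(z,w)=\lim_{T\to\infty}\psi(z,T\mathbf 1),\qquad z\in\mathbb R^{n-1}.$$
The loss is *totally continuous* if every $\psi^{(n)}$ is continuous.

Thus $\psi^{(k)}=\psi$, and every truncation is monotone. By monotonicity, this definition agrees with the iterated limits of Wang and Scott (2024). We denote the conditional risk of $\mathcal L^{(n)}$ by $C_q^{(n)}$. We will often use that $\mathcal L_y(v)$ is non-increasing in $v_y$ and non-decreasing in every other score.

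**Example 1.** A Gamma-Phi loss has template $\gamma(\sum_j\phi(z_j))$. Suppose that $\gamma$ and $\phi$ are continuous and nonnegative, $\gamma$ is non-decreasing, and $\phi$ is non-increasing with limit $0$ at $+\infty$. Then the loss is monotone, and its truncations are given by the same formula in fewer variables. The choice $\phi(t)=e^{-t}$, $\gamma(s)=\log(1+s)$ gives the cross entropy.

## 3 Classification-calibration and false ties

Definition 1.1 involves score sequences that may diverge and may place a wrong label far ahead of a correct one. Our first result shows that only exact ties at exact minimizers need to be examined.

**Definition 3.1.** A vector $u\in\mathbb R^n$ is a *top tie* if $u_1=u_2=\max u$. It is a *false tie* of $\mathcal L^{(n)}$ if, in addition, it minimizes $C_q^{(n)}$ for some $q\in\Delta^n$ with $q_1>q_2$.

**Theorem 3.2.** *A totally continuous monotone PERM loss is CC if and only if none of $\mathcal L^{(2)},\dots,\mathcal L^{(k)}$ has a false tie.*

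The proof is in Appendix A. It moves scores only downward, which cannot increase the loss of a label whose score is left alone. This is why no coercivity is needed.

## 4 Nonflat PERM losses

We now give a condition on the template that rules out false ties. The results of this section are proved in Appendix B.

**Definition 4.1.** Let $\mathcal L$ be a monotone PERM loss and let $m\in\{1,2,\dots,\infty\}$. The truncation $\psi^{(n)}$ is *nonflat of order $m$* if

1. it is $m$ times differentiable on $\mathbb R^{n-1}$, and
2. at each point $(0,z)$ with $z\in\mathbb R^{n-2}_{\ge0}$, it has a nonzero partial derivative of some finite order $d$ with $1\le d\le m$.

The loss is *totally nonflat* if each $\psi^{(n)}$, $2\le n\le k$, is nonflat of some order $m_n$. It is *totally nonflat of order $m$* if we can take all $m_n=m$.

The order $d$ may vary from point to point. We now state the main result.

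**Theorem 4.2.** *Every totally nonflat PERM loss is CC.*

Totally regular losses are totally nonflat of order $1$, so Theorem 4.2 contains Wang and Scott (2024, Theorem 4.7). The following examples go beyond that theorem.

**Example 2.** In Example 1, suppose that $\gamma$ and $\phi$ are differentiable, $\phi'(0)<0$, and $\gamma'>0$ on $[\phi(0),\infty)$. Then the loss is totally nonflat of order $1$. This recovers Wang and Scott (2023, Theorem 3.3) without the assumption that $\gamma$ is unbounded. It covers the multiclass savage loss, with $\gamma(s)=(s/(1+s))^2$ and $\phi(t)=e^{-2t}$, whose calibration was left open there.

**Example 3.** Let $\psi_1,\dots,\psi_r$ be templates that are totally nonflat of order $1$. Let $\Gamma:\mathbb R_{\ge0}^r\to\mathbb R_{\ge0}$ be differentiable with positive partial derivatives. By the chain rule, $\Gamma(\psi_1,\dots,\psi_r)$ is totally nonflat of order $1$. For instance, any totally regular template $\psi$ can be replaced by the bounded template $\psi/(1+\psi)$ without losing calibration.

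Theorem 4.2 follows from a criterion that does not mention derivatives. For $u\in\mathbb R^n$ with $u_1=u_2$ and for $t>0$, put $h=e_1-e_2$ and
$$
\begin{aligned}
\omega(t)&=\mathcal L^{(n)}_1(u-th)-\mathcal L^{(n)}_1(u+th),\\
\kappa_y(t)&=\mathcal L^{(n)}_y(u+th)+\mathcal L^{(n)}_y(u-th)-2\mathcal L^{(n)}_y(u),\\
\rho_y(t)&=\mathcal L^{(n)}_y(u)-\mathcal L^{(n)}_y(u-te_1-te_2)\quad(y\ge3),\qquad \rho_1=\rho_2=0.
\end{aligned}
$$
For a monotone loss, $\omega$ and $\rho_y$ are nonnegative.

**Proposition 4.3.** *Let $\mathcal L$ be monotone and $u_1=u_2$. Suppose that for every $\eta>0$ there is $t>0$ such that*
$$\omega(t)>0\quad\text{and}\quad\kappa_y(t)\le\eta\,\big(\omega(t)+\rho_y(t)\big)\ \text{ for all }y\in[n].\tag{1}$$
*Then $u$ does not minimize $C_q^{(n)}$ for any $q$ with $q_1>q_2$.*

By Theorem 3.2, a totally continuous monotone loss is CC if this hypothesis holds at all top ties of all truncations. For $k=2$ it holds as soon as $\psi'(0)$ exists and is negative. For monotone losses we thus recover the sufficient condition of Bartlett et al. (2006), with no derivative required away from $0$.

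When the truncations are analytic, no derivative needs to be computed.

**Corollary 4.4.** *Let $\mathcal L$ be a monotone PERM loss with $\psi^{(2)},\dots,\psi^{(k)}$ real-analytic. Then $\mathcal L$ is CC if and only if the univariate function $\psi^{(2)}$ is nonconstant.*

For example, $\sum_j\log(1+e^{-z_j^3})$ is calibrated although its gradient vanishes at the origin. For $k\ge3$, the template $\exp(-\sum_jz_j)$ is not calibrated although its gradient is negative everywhere.

The next result extends the closure of totally regular losses under sums (Wang and Scott, 2024, Proposition 4.8). The second summand need not be calibrated.

**Proposition 4.5.** *Let $\mathcal L$ be totally nonflat with orders $m_n$. Let $\mathcal L'$ be a monotone PERM loss whose $n$-ary truncation is $m_n$ times differentiable for each $n$. Then $\mathcal L+\mathcal L'$ is totally nonflat, and hence CC.*

Recall that $\psi$ is *semi-coercive* if each of its sublevel sets is bounded below in every coordinate. If we retain this assumption, we obtain the whole ranking of the labels.

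**Proposition 4.6.** *Let $\mathcal L$ be totally nonflat, with item 2 of Definition 4.1 holding for all $z\in\mathbb R^{n-2}$. If $\psi$ is semi-coercive, then $\inf\{\mathcal E_p(v):v_j\ge v_i\}>0$ whenever $p_i>p_j$.*

Finally, we examine how far the hypotheses of Theorem 4.2 can be relaxed.

**Proposition 4.7.** *Let $k\ge2$.*

1. *There is a monotone PERM loss that is not CC, although all its truncations are $C^\infty$ and strictly decreasing in each variable.*
2. *For each $n\in\{2,\dots,k\}$, there is a totally continuous monotone PERM loss that is not CC, although every $\psi^{(n')}$ with $n'\neq n$ is real-analytic with negative gradient.*
3. *There are two monotone PERM losses with $C^\infty$ truncations, exactly one of which is CC, such that their truncated losses differ by one additive constant near every top tie.*

By item 3, no test that uses only the local increments of the loss at top ties can be both necessary and sufficient. Some global information, such as the minimality in Definition 3.1, is unavoidable.

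## 5 Regret bounds: the optimal exponent

A quantitative bound requires control of one more derivative. The first nonzero derivative of a monotone function has odd order (Lemma B.1), so we take $m$ odd.

**Definition 5.1.** A template $\psi\in C^{m+1}(\mathbb R^{k-1})$ is *$m$-tempered* if there is $\beta>0$ such that
$$\big|D^{m+1}\psi(z+w)[\xi,\dots,\xi]\big|\le\beta\,(1+\psi(z))\qquad\text{for all }z\text{ and all }\|w\|,\|\xi\|\le1.$$

Templates with bounded derivatives of order $m+1$ are $m$-tempered. So is the exponential template $\sum_je^{-z_j}$.

Write $R_{01}$ and $R_{\mathcal L}$ for the 01-risk and the surrogate risk. A star denotes the infimum over all measurable predictors.

**Theorem 5.2.** *Let $m$ be odd and let $\mathcal L$ be totally nonflat of order $m$, with an $m$-tempered template. Put $\alpha=(m+1)^2/2$. Then there is $c>0$ such that*
$$\operatorname{cal}_{\mathcal L}(\varepsilon)\ge c\,\varepsilon^{\alpha}\qquad\text{for all }\varepsilon\in(0,1].$$
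*Consequently, for every distribution and every measurable score function $f$,*
$$R_{01}(\arg\max\circ f)-R_{01}^*\le\Big(\frac{R_{\mathcal L}(f)-R_{\mathcal L}^*}{c}\Big)^{1/\alpha}.$$
*If $k=2$, both statements hold with $\alpha=m+1$.*

For $m=1$ the exponent is $2$, which is attained by the cross entropy (Mao et al., 2024). For $m=3,5,7$ the general exponents are $8,18,32$, against $4,6,8$ for two classes. The larger values do occur.

**Theorem 5.3.** *For every $k\ge3$ and odd $m\ge3$, there is a PERM loss that is totally nonflat of order $m$, has a $C^\infty$ template whose derivatives of each positive order are bounded, and satisfies*
$$\operatorname{cal}_{\mathcal L}(\varepsilon)=\Theta\big(\varepsilon^{(m+1)^2/2}\big)\qquad\text{as }\varepsilon\downarrow0.$$

A binary loss has just one tie, up to translation. With a third class the ties form a continuum, and for each $\varepsilon$ the probability of the third class can select a tie whose Taylor coefficients are least favorable. The proofs are in Appendices C and D.

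## 6 Discussion and Future Directions

For monotone PERM losses with continuous truncations, calibration is decided at the top ties of the truncations. Nonflatness there guarantees calibration, and its order determines the worst-case regret exponent.

- **Non-monotone templates.** Monotonicity, which total regularity implies, is used throughout. Our results do not cover losses such as the square loss.

- **Analytic losses.** The example in Theorem 5.3 uses cutoff functions. We do not know the worst exponent among losses with analytic truncations.

- **Optimization.** Calibration concerns nearly global minimizers over all measurable functions. Guarantees for stationary points, or for restricted hypothesis classes, require further arguments.

## Appendix A. Proof of Theorem 3.2

Throughout this appendix, $\mathcal L$ is monotone and totally continuous.

**Lemma A.1.** *If $z^\nu\to z$ in $\mathbb R^{n-1}$ and all entries of $w^\nu\in\mathbb R^{k-n}$ tend to $+\infty$, then $\psi(z^\nu,w^\nu)\to\psi^{(n)}(z)$.*

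*Proof.* We have $\psi(z^\nu,w^\nu)\ge\psi^{(n)}(z^\nu)\to\psi^{(n)}(z)$. For fixed $\eta,T>0$, we eventually have $\psi(z^\nu,w^\nu)\le\psi(z-\eta\mathbf 1,T\mathbf 1)$. Let $T\to\infty$ and then $\eta\downarrow0$. ∎

**Lemma A.2** (Lowering scores). *Let $i\in[k]$, and let $J$ be a set of labels $j$ with $v_j\ge v_i$ and $p_j<p_i$. Obtain $v'$ from $v$ by replacing $v_j$ with $v_i$ for all $j\in J$. Then*
$$\mathcal E_p(v')\le\Big(1+\sum_{j\in J}\frac{p_j}{p_i-p_j}\Big)\mathcal E_p(v).$$

*Proof.* Exchanging $v_i$ and $v_j$ reduces $C_p$ by $(p_i-p_j)(\mathcal L_i(v)-\mathcal L_j(v))$. Hence this quantity is at most $\mathcal E_p(v)$. For $y\notin J$, monotonicity gives $\mathcal L_y(v')\le\mathcal L_y(v)$. For $j\in J$, we have $v'_j=v'_i$, and so
$$\mathcal L_j(v')=\mathcal L_i(v')\le\mathcal L_i(v)\le\mathcal L_j(v)+\frac{\mathcal E_p(v)}{p_i-p_j}.$$
Sum these inequalities with weights $p_y$. ∎

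**Lemma A.3** (The leading block). *Suppose $\mathcal E_p(v^\nu)\to0$ and $v^\nu\to u\in[-\infty,0]^k$. Let $B=\{y:u_y>-\infty\}$ and assume $n=|B|\ge2$. Then $u_B$ minimizes $\sum_{y\in B}p_y\mathcal L_y^{(n)}$ over $\mathbb R^B$.*

*Proof.* Let $w\in\mathbb R^B$. By translation invariance we may assume that $w_y<u_y$ for all $y\in B$. Let $w^\nu$ agree with $w$ on $B$ and with $v^\nu$ off $B$. For large $\nu$, it is obtained from $v^\nu$ by lowering the scores in $B$. Thus $\mathcal L_y(w^\nu)\le\mathcal L_y(v^\nu)$ for $y\notin B$, and
$$-\mathcal E_p(v^\nu)\le C_p(w^\nu)-C_p(v^\nu)\le\sum_{y\in B}p_y\big(\mathcal L_y(w^\nu)-\mathcal L_y(v^\nu)\big).$$
The left side tends to $0$. By Lemma A.1, the right side tends to $\sum_{y\in B}p_y(\mathcal L_y^{(n)}(w)-\mathcal L_y^{(n)}(u_B))$. ∎

**Proof of Theorem 3.2.** For $q\in\Delta^n$, put $p=(q,0,\dots,0)$. The definition of truncation gives $C_p(v)\ge C_q^{(n)}(v_1,\dots,v_n)$. Lemma A.1 gives $C_p(u,-T\mathbf 1)\to C_q^{(n)}(u)$ for all $u\in\mathbb R^n$. Therefore
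$$\lim_{T\to\infty}\mathcal E_p(u,-T\mathbf 1)=C_q^{(n)}(u)-\inf C_q^{(n)}.\tag{2}$$
If $u$ is a false tie for $q$, this limit is $0$. Label $2$ has the top score for large $T$ and $p_2<p_1$, so $\mathcal L$ is not CC.

Conversely, suppose $\mathcal L$ is not CC. Then there are $p$, a label $y\notin M:=\arg\max p$, and a sequence with $v_y^\nu=\max v^\nu$ and $\mathcal E_p(v^\nu)\to0$. Passing to a subsequence, we may assume that a fixed $i\in M$ has the highest score within $M$, and that $J=\{j\notin M:v_j^\nu\ge v_i^\nu\}$ does not depend on $\nu$. Note that $y\in J$.

Lemma A.2 produces a new sequence with regret tending to $0$ in which $i$ and $y$ share the top score. Translate so that this score is $0$, and pass to a subsequence converging to some $u\in[-\infty,0]^k$. The block $B$ of Lemma A.3 contains $i$ and $y$, and $p_i>p_y$. After normalizing $p_B$ and relabeling, $u_B$ is a false tie. ∎

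The last lemma shows that our conclusions also hold in the sense of Tewari and Bartlett (2007), with any selection of $\arg\min$ as the link on loss vectors.

**Lemma A.4.** *Let $\mathcal L$ be CC and let $S$ be the convex hull of its range. If $p_y<\max p$, then*
$$\inf\{\langle p,\zeta\rangle:\zeta\in S,\ \zeta_y=\min\zeta\}>C_p^*=\inf_{\zeta\in S}\langle p,\zeta\rangle.$$

*Proof.* For $j\in M:=\arg\max p$, let $p^j$ be $p$ with entries $j$ and $y$ exchanged. Every label is suboptimal for $p$ or for one of the $p^j$. Hence Definition 1.1 gives $c>0$ such that $\mathcal E_p(v)+\sum_{j\in M}\mathcal E_{p^j}(v)\ge c$ for all $v$. By symmetry, $C_{p^j}^*=C_p^*$. Taking convex combinations, every $\zeta\in S$ satisfies
$$\big(\langle p,\zeta\rangle-C_p^*\big)+\sum_{j\in M}\big(\langle p^j,\zeta\rangle-C_p^*\big)\ge c.$$
If $\zeta_y=\min\zeta$, then $\langle p^j,\zeta\rangle\le\langle p,\zeta\rangle$ for all $j\in M$. Thus $\langle p,\zeta\rangle-C_p^*\ge c/k$. ∎

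## Appendix B. Properties of nonflat PERM losses

### B.1 Proof of Proposition 4.3

We omit the superscript $(n)$. Suppose that $u$ minimizes $C_q$ with $q_1>q_2$. Exchanging the first two scores fixes $u$ and interchanges $u+th$ and $u-th$. Therefore
$$0\le C_q(u+th)-C_q(u)=\tfrac12\sum_yq_y\kappa_y(t)-\tfrac12(q_1-q_2)\,\omega(t).\tag{3}$$
By monotonicity, $\mathcal L_1(u-te_1-te_2)\le\mathcal L_1(u-th)$ and $\mathcal L_1(u)\ge\mathcal L_1(u+th)$. Also $\mathcal L_1=\mathcal L_2$ at both $u$ and $u-te_1-te_2$. Hence
$$0\le C_q(u-te_1-te_2)-C_q(u)\le\omega(t)-\sum_yq_y\rho_y(t).\tag{4}$$
Choose $t$ as in (1), with $\eta<(q_1-q_2)/2$. Applying (3), (1) and (4) in turn gives
$$(q_1-q_2)\,\omega(t)\le\eta\Big(\omega(t)+\sum_yq_y\rho_y(t)\Big)\le2\eta\,\omega(t).$$
This contradicts $\omega(t)>0$. ∎

### B.2 Proof of Theorem 4.2

**Lemma B.1.** *Let $F:\mathbb R^N\to\mathbb R$ be non-increasing. Suppose $F(x)=F(0)+P(x)+o(\|x\|^d)$, where $P$ is a nonzero homogeneous polynomial of degree $d\ge1$. Then $d$ is odd and $P(\mathbf 1)<0$.*

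*Proof.* The polynomial $P(x)=\lim_{t\downarrow0}t^{-d}(F(tx)-F(0))$ is non-increasing. On $[-1,1]^N$ it is nonconstant and lies between $P(\mathbf 1)$ and $P(-\mathbf 1)$. Thus $P(\mathbf 1)<P(-\mathbf 1)=(-1)^dP(\mathbf 1)$, which gives both claims. ∎

A totally nonflat loss is totally continuous. By Theorem 3.2 and Proposition 4.3, it suffices to verify (1) at each top tie $u\in\mathbb R^n$.

Let $\zeta=(0,u_1-u_3,\dots,u_1-u_n)\succeq0$. Let $d\le m_n$ be the smallest positive order of a nonzero derivative of $\psi^{(n)}$ at $\zeta$, and let $P$ be the corresponding Taylor term. By Lemma B.1, $P$ is odd and $P(\mathbf 1)<0$. Since
$$\mathcal L_1^{(n)}(u\pm th)=\psi^{(n)}\big(\zeta\pm t(2,1,\dots,1)\big),$$
we obtain $\kappa_1(t)=\kappa_2(t)=o(t^d)$ and
$$\omega(t)\ge\psi^{(n)}(\zeta-t\mathbf 1)-\psi^{(n)}(\zeta+t\mathbf 1)=2|P(\mathbf 1)|t^d+o(t^d).$$

For $y\ge3$, the function $F_y(x)=\mathcal L_y^{(n)}(u-x_1e_1-x_2e_2)$ is non-increasing and $d$ times differentiable on $\mathbb R^2$. There are two cases.

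- If its derivatives of orders $1,\dots,d$ vanish at $0$, then $\kappa_y(t)=o(t^d)=o(\omega(t))$.
- Otherwise, let $P_y$ be its first nonconstant Taylor term, of degree $d_y\le d$. By Lemma B.1, $P_y$ is odd and $P_y(\mathbf 1)<0$. Hence $\rho_y(t)=|P_y(\mathbf 1)|t^{d_y}+o(t^{d_y})$ and $\kappa_y(t)=o(t^{d_y})=o(\rho_y(t))$.

So for each $\eta>0$, (1) holds for all sufficiently small $t$. ∎

### B.3 Consequences

**Proof of Corollary 4.4.** If $\psi^{(2)}$ is constant, then $0$ is a false tie of $\mathcal L^{(2)}$. Otherwise no $\psi^{(n)}$ is constant, because $\psi^{(2)}$ is a truncation of each. A nonconstant analytic function on $\mathbb R^{n-1}$ has a nonzero derivative of positive order at every point. So Theorem 4.2 applies with $m_n=\infty$. ∎

**Proof of Proposition 4.5.** Truncation commutes with sums. Let $\zeta=(0,z)\succeq0$. By Lemma B.1, there are $c>0$ and a finite $d\le m_n$ such that $\psi^{(n)}(\zeta)-\psi^{(n)}(\zeta+t\mathbf 1)\ge ct^d$ for small $t>0$. Adding a non-increasing function to $\psi^{(n)}$ preserves this inequality. Hence the derivatives of the sum of orders $1,\dots,d$ cannot all vanish at $\zeta$. ∎

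**Proof of Proposition 4.6.** Suppose the infimum is $0$. Lemma A.2 with $J=\{j\}$ gives a sequence with $\mathcal E_p(v^\nu)\to0$ and $v_i^\nu=v_j^\nu$. We may assume that $\max v^\nu=0$ and that $v^\nu$ converges in $[-\infty,0]^k$. Since $p_i>0$, the values $\mathcal L_i(v^\nu)$ are bounded, so semi-coercivity bounds $v_i^\nu$ from below.

Lemma A.3 now gives a minimizer of a truncated risk in which $i$ and $j$ tie. The verification of (1) in Section B.2 used $\zeta\succeq0$ only to invoke item 2 of Definition 4.1, so it applies to this tie. This contradicts Proposition 4.3. ∎

### B.4 Proof of Proposition 4.7

*Item 1.* As in the counterexample of Wang and Scott (2023), we use different coefficients on the two sides of a degenerate point. Let $g(0)=1$, and for $t>0$ let
$$g(t)=1-e^{-1/t},\qquad g(-t)=1+2e^{-1/t}.$$
The template $\psi(z)=\sum_jg(z_j)$ has $C^\infty$, strictly decreasing truncations, and $\psi^{(2)}=g$. For $q=(\frac35,\frac25)$, the binary risk $\frac35g(t)+\frac25g(-t)$ equals $1+\frac15e^{-1/t}$ for $t>0$ and $1+\frac45e^{-1/|t|}$ for $t<0$. So $0$ is a false tie.

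*Item 2.* Let $s_l$ be the $l$-th elementary symmetric polynomial in $e^{-z_1},\dots,e^{-z_{k-1}}$, with $s_k=0$. Put
$$\psi=s_1+(s_{n-1}-1)+\sqrt{(s_{n-1}-1)^2+s_n}.$$
The function $a+\sqrt{a^2+b}$ is nonnegative and non-decreasing in $a\in\mathbb R$ and $b\ge0$, so the loss is monotone. Truncation sets some of the variables $e^{-z_j}$ to $0$.

For $n'>n$ we have $s_n>0$, so $\psi^{(n')}$ is analytic, and the term $s_1$ makes its gradient negative. For $n'<n$ we have $\psi^{(n')}=s_1$. Finally,
$$\psi^{(n)}(z)=\sum_je^{-z_j}+2\max\{e^{-\sum_jz_j}-1,\,0\}\ \ge\ \psi^{(n)}(0)-c\sum_jz_j\qquad\text{for every }c\in[1,3].$$
Take $q=(2,1,\dots,1)/(n+1)$. Apply this bound with $c=1$ for label $1$ and $c=2$ for the other labels. This gives
$$C_q^{(n)}(v)\ge C_q^{(n)}(0)-\frac2{n+1}\sum_{y}\sum_{j\neq y}(v_y-v_j)=C_q^{(n)}(0).$$
So $0$ is a false tie.

*Item 3.* Rescale the template of item 1 so that $0\le\psi\le1$. Let $\chi$ be smooth and non-decreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put
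$$\tilde\psi(z)=\psi(z)+(k+1)\Big(1-\prod_j\chi(z_j)\Big).$$
At a top tie, every label has a nonpositive margin. Hence $\tilde{\mathcal L}_y^{(n)}=\mathcal L_y^{(n)}+k+1$ near the tie, and the new risk there is at least $k+1$. If instead a most probable label leads all others by $2$, the new risk is at most $1+(k+1)(1-1/n)<k+1$. So no top tie is a minimizer, and $\tilde{\mathcal L}$ is CC by Theorem 3.2. ∎

## Appendix C. Proof of Theorem 5.2

### C.1 Two lemmas

For a polynomial $P$, let $P_j$ be its homogeneous part of degree $j$, and let $\|P_j\|$ be the maximum of $|P_j|$ on the unit ball. Fix a cube $Q$ with nonempty interior. Both $\operatorname{osc}_QP$ and $\max_j\|P_j\|$ are norms on the polynomials of degree at most $m$ without constant term. By equivalence of norms and scaling,
$$\operatorname{osc}_{tQ}P\asymp\max_{1\le j\le m}\|P_j\|\,t^j\qquad(t>0),\tag{5}$$
with constants depending only on $m$ and $Q$.

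**Lemma C.1.** *Under the hypotheses of Theorem 5.2, there is $a>0$ such that $\mathcal L_i(v)-\mathcal L_j(v)\ge a(v_j-v_i)^m$ whenever $v_j=\max v$ and $v_j-v_i\le1$.*

*Proof.* For $\zeta=(0,z)\succeq0$ we have $\psi(\zeta)\le\psi(0)$. Definition 5.1 therefore gives
$$\psi(\zeta+\xi)=\psi(\zeta)+P^\zeta(\xi)+O(\|\xi\|^{m+1}),\qquad\|\xi\|\le1,$$
uniformly in $\zeta$. Here $P^\zeta$ is the sum of the Taylor terms of degrees $1,\dots,m$.

We claim that $P^\zeta$ stays away from the zero polynomial. Otherwise, choose $\zeta^\nu$ converging in $[0,\infty]^{k-1}$ with $P^{\zeta^\nu}\to0$. Let $\bar\zeta\in\mathbb R^{n-1}$ list the finite coordinates of the limit, the first of which is $0$. Lemma A.1 gives $\psi^{(n)}(\bar\zeta+\xi)=\psi^{(n)}(\bar\zeta)+O(\|\xi\|^{m+1})$, contradicting nonflatness of order $m$.

By the claim and (5), there are $c,K>0$ such that, for all these $\zeta$ and all $s\in(0,1]$,
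$$\psi(\zeta-s\mathbf 1)-\psi(\zeta)=\operatorname{osc}_{\zeta+[-s,0]^{k-1}}\psi\ge cs^m-Ks^{m+1}.$$
The left side is non-decreasing in $s$, so it is at least $as^m$ on $[0,1]$ for some uniform $a>0$. Now take $s=v_j-v_i$ and $z=(v_j-v_l)_{l\ne i,j}$. Then $\mathcal L_i(v)=\psi(\zeta-s\mathbf 1)$ and $\mathcal L_j(v)=\psi(s,z)\le\psi(\zeta)$. ∎

The second lemma finds a scale at which odd Taylor terms dominate even ones. It is an argument of Newton polygon type, and it is the source of the exponent.

**Lemma C.2.** *Let $A_1,\dots,A_{m+1}\ge0$, and put $N(t)=\max_{j\text{ odd}}A_jt^j$ and $S(t)=\max_{j\text{ even}}A_jt^j$. Suppose that $S\le KN$ on $(0,t_1]$. Then for every $\eta\in(0,1)$ there is $t\in(0,t_1]$ with*
$$S(t)\le K\eta N(t)\qquad\text{and}\qquad N(t)\ge\eta^{(m+1)^2/2-1}N(t_1).$$

*Proof.* We prove the following by induction on odd $d$. If $s\le t_1$ and $N(s)=A_ds^d$, then some $t\le s$ satisfies $S(t)\le K\eta N(t)$ and $N(t)\ge\eta^{(d+1)^2/2-1}N(s)$. The lemma follows by taking $s=t_1$.

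Suppose first that $N(\eta^2s)=A_d(\eta^2s)^d$, which always holds if $d=1$. Take $t=\eta s$. Then $N(t)\ge\eta^dN(s)$, and $d\le(d+1)^2/2-1$. For even $j>d$,
$$A_jt^j=\eta^jA_js^j\le K\eta^jN(s)\le K\eta N(t).$$
For even $j<d$,
$$A_jt^j=\eta^{-j}A_j(\eta^2s)^j\le K\eta^{2d-j}N(s)\le K\eta N(t).$$

Otherwise, the maximum defining $N(\eta^2s)$ is attained at an odd degree $d'\le d-2$, and $N(\eta^2s)\ge\eta^{2d}N(s)$. Apply the induction hypothesis at $\eta^2s$. The total exponent is at most $2d+(d-1)^2/2-1=(d+1)^2/2-1$. ∎

### C.2 The conditional bound

Relabel so that $p_1=\max p$ and $v_2=\max v$. Let $\varepsilon=p_1-p_2>0$ and $R=\mathcal E_p(v)$. We must show that $R\gtrsim\varepsilon^{(m+1)^2/2}$. Implied constants in this subsection depend only on $m$, $a$, $\beta$ and $\psi(0)$.

**Step 1: reduction to two variables.** Put $\sigma=(v_2-v_1)/2\ge0$. Let $w$ be $v$ with its first two entries replaced by their mean. For $x\in\mathbb R^2$ write $w[x]=w+x_1e_1+x_2e_2$, so that $v=w[(-\sigma,\sigma)]$. Define
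$$f(x)=\mathcal L_1(w[x]),\qquad r(x)=\sum_{y\ge3}p_y\mathcal L_y(w[x]),$$
$$F(x)=C_p(w[x])=p_1f(x_1,x_2)+p_2f(x_2,x_1)+r(x).$$
The function $r$ is symmetric and non-decreasing. The function $f$ is non-increasing in $x_1$ and non-decreasing in $x_2$. Hence $\omega(t):=f(-t,t)-f(t,-t)$ is the oscillation of $f$ on $[-t,t]^2$, and
$$F(-t,t)-F(t,-t)=\varepsilon\omega(t),\qquad\text{so that}\qquad R\ge\varepsilon\omega(\sigma).\tag{6}$$
For $t\ge\sigma$, the point $x=(\sigma-\min\{t,1\},\sigma)$ and its mirror image $(x_2,x_1)$ lie in $[-t,t]^2$. Label $2$ has the top score in $w[x]$. So Lemma C.1 gives
$$\omega(t)\ge a\min\{t,1\}^m\qquad(t\ge\sigma).\tag{7}$$

By (6) and (7), we are done if $\sigma$ exceeds a fixed positive constant. We are also done if $R>\varepsilon$. So assume that $\sigma\le1/6$ and $R\le\varepsilon$.

We have $\mathcal L_2(v)\le\psi(0)$, so (6) gives $\mathcal L_1(v)\le\psi(0)+1$. Also $C_p(v)\le C_p(0)+R\le\psi(0)+1$. For $\|x\|\le1/3$, the margins of $w[x]$ and $v$ differ by at most $1$. Definition 5.1 thus yields Taylor expansions
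$$g(x)=g(0)+\sum_{j=1}^mg_j(x)+O(\|x\|^{m+1}),\qquad g\in\{f,r\},\quad\|x\|\le1/3,\tag{8}$$
with $g_j$ homogeneous of degree $j$. Put $A_j=\|f_j\|+\|r_j\|$ for $j\le m$ and $A_{m+1}=1$. Define $N$ and $S$ as in Lemma C.2.

**Step 2: monotonicity controls the even terms.** Let $t\le1/6$. The oscillations of $f$ and $r$ on $[-t,t]^2$ are differences of values at opposite corners. The even terms of (8) cancel in these differences, so both oscillations are $\lesssim N(t)+t^{m+1}$. With (5) and (8), this gives a constant $K_0$ such that
$$\omega(t)+S(t)\le K_0\big(N(t)+t^{m+1}\big).$$
Put $t_1=\min\{1/6,\,a/(2K_0)\}$. As before, we may assume that $\sigma\le t_1$. Then (7) gives $N(t_1)\ge at_1^m/(2K_0)$. Since $N(t)/t^m$ is non-increasing, there is a constant $K\ge1$ such that
$$N(t)\gtrsim t^m\qquad\text{and}\qquad S(t)\le KN(t)\qquad(0<t\le t_1).\tag{9}$$

**Step 3: near-optimality controls $r$.** Let $t\in(0,t_1]$ with $t\ge\sigma$. By (5), (7) and (8),
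$$\max_j\|f_j\|t^j\lesssim\omega(t)+t^{m+1}\lesssim\omega(t).$$
Using (8) again, we get $\omega(2t)\lesssim\omega(t)$. Since $F(-\sigma,\sigma)-F(-2t,-2t)\le R$,
$$\operatorname{osc}_{[-2t,-t]^2}r\le r(-\sigma,\sigma)-r(-2t,-2t)\le R+\omega(2t).$$
Apply (5) with $Q=[-2,-1]^2$ to the Taylor polynomial of $r$. Together with the bound on the $f_j$, this gives
$$N(t)\lesssim R+\omega(t).\tag{10}$$

**Step 4: moving across the tie.** Let $E(s)=\frac12(F(s,-s)+F(-s,s))-F(0)$. The odd terms of (8) cancel in $E$, so $|E(s)|\lesssim S(t)$ for $0\le s\le t\le t_1$. For $\sigma\le t\le t_1$, (6) gives
$$R\ge F(-\sigma,\sigma)-F(t,-t)=E(\sigma)-E(t)+\tfrac\varepsilon2\big(\omega(\sigma)+\omega(t)\big).$$
Thus $\varepsilon\omega(t)\lesssim R+S(t)$, and (10) gives $\varepsilon N(t)\lesssim R+S(t)$. For $0<t<\sigma$, (10) and (6) give $\varepsilon N(t)\le\varepsilon N(\sigma)\lesssim R$. Hence there is a constant $K'\ge1$ such that
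$$\varepsilon N(t)\le K'\big(R+S(t)\big)\qquad(0<t\le t_1).\tag{11}$$

**Step 5: choosing the scale.** By (9), Lemma C.2 applies. Use it with $\eta=\varepsilon/(2KK')$. At the resulting $t$, (11) and (9) give
$$R\ge\frac{\varepsilon N(t)}{2K'}\gtrsim\varepsilon\,\eta^{(m+1)^2/2-1}\gtrsim\varepsilon^{(m+1)^2/2}.$$

### C.3 The remaining claims

If $k=2$, then $r=0$ and $f(x)=\psi(x_1-x_2)$, so the $A_j$ do not depend on $p$ or $v$. The least $d$ with $A_d>0$ is at most $m$, and it is odd by Lemma B.1. Hence $N(t)\ge A_dt^d$ and $S(t)=O(t^{d+1})$. Take $t=c'\varepsilon$ in (11), with $c'>0$ small depending on $\psi$. This gives $R\ge c\varepsilon^{d+1}\ge c\varepsilon^{m+1}$.

For the risk bound, let $p(X)$ be the conditional distribution of the label. Since $\mathcal L$ is continuous, near-minimizers of $C_{p(X)}$ can be chosen measurably from $\mathbb Q^k$. Thus the excess surrogate risk is the expectation of the conditional regret. The excess 01-risk is the expectation of $\max p(X)-p_{\hat y(X)}(X)$, where $\hat y(X)$ is the predicted label. Integrate the conditional bound and apply Jensen's inequality. ∎

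## Appendix D. Proof of Theorem 5.3

### D.1 Construction

Fix $k\ge3$ and odd $m\ge3$, and put $b=1/(km)$. For $0\le j\le m+1$, let $\alpha_j=\lfloor(m+1-j)^2/2\rfloor$. Then $\alpha_0=(m+1)^2/2$ and $\alpha_m=\alpha_{m+1}=0$, while $\alpha_j\ge2$ for $j<m$. For $1\le j\le m$,
$$\frac{\alpha_{j-1}+\alpha_{j+1}}2=\begin{cases}\alpha_j&\text{if }j\text{ is even},\\ \alpha_j+1&\text{if }j\text{ is odd}.\end{cases}\tag{12}$$

Choose $g\in C^\infty(\mathbb R)$ with $g'(-t)<g'(t)<0$ for all $t>0$ and
$$g(t)=g(0)-t^m+bt^{m+1}\ \ (|t|\le1),\qquad g(t)=\frac1{\log t}\ \ (t\ge3),\qquad g'(t)=-1\ \ (t\le-3).$$
Such a $g$ exists. The prescribed values of $-g'(t)$ and $g'(t)-g'(-t)$ are positive on $(0,1]\cup[3,\infty)$. Extend both smoothly and positively across $[1,3]$, and integrate from $+\infty$. Note that $g>0$, that $|g'(t)|\ge t^{m-1}$ on $[-1,1]$, and that $g(t)+g(-t)$ is strictly increasing in $|t|$.

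Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $[-1,1]$, and equal to $1$ on $[-\frac12,\frac12]$. Let $d:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1/\log t$ on $[3,\infty)$. Then $|d'|\le K|g'|$ for some constant $K$. For a small $\delta_0\in(0,1)$, put $\delta(t)=\delta_0d(t)$ and
$$\theta(t,s)=\chi(t)\Big(b\sum_{\substack{2\le j\le m-1\\ j\text{ even}}}s^{\alpha_j}t^j-\sum_{\substack{1\le j\le m-2\\ j\text{ odd}}}s^{\alpha_j}t^j\Big).$$
The template is
$$\psi(z)=\sum_ig(z_i)+\sum_{i\ne j}\theta\big(z_i,\delta(z_j)\big),$$
where the second sum is over ordered pairs. It is symmetric and $C^\infty$, and its derivatives of each positive order are bounded. Sending variables to $+\infty$ gives the same formula in the remaining variables.

### D.2 The loss is totally nonflat of order $m$

We claim that for sufficiently small $\delta_0$,
$$\partial_i\psi^{(n)}(z)\le\tfrac12g'(z_i)\qquad\text{for all }n,\ i,\ z.\tag{13}$$

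First we show that $\partial_t\theta(t,s)\le|g'(t)|/(2k)$ for all $t$ and all $s\in[0,\delta_0]$. For $|t|\le\frac12$, put $T_j=s^{\alpha_j}|t|^{j-1}$. By (12) and the AM–GM inequality, $T_j\le(T_{j-1}+T_{j+1})/2$ for even $j$. Since $bm=1/k$,
$$\partial_t\theta(t,s)\le(bm-1)\sum_{j\le m-2,\ j\text{ odd}}T_j+\frac{bm}2T_m\le\frac{t^{m-1}}{2k}\le\frac{|g'(t)|}{2k}.$$
For $\frac12\le|t|\le1$, we have $\partial_t\theta=O(\delta_0^2)$, while $|g'|$ is bounded away from $0$. For $|t|>1$, $\theta$ vanishes.

If $z_i\le1$, then $\delta'(z_i)=0$, and (13) follows by summing at most $k-2$ such bounds. If $z_i>1$, then $\theta(\cdot,s)$ vanishes near $z_i$, and
$$\partial_i\psi^{(n)}(z)-g'(z_i)=\delta'(z_i)\sum_{j\ne i}\partial_s\theta\big(z_j,\delta(z_i)\big)=O\big(\delta_0|g'(z_i)|\big).$$
This proves (13). Fix such a $\delta_0$.

By (13), $\psi$ is non-increasing. It tends to $0$ as all variables tend to $+\infty$, so it is nonnegative. Also $\psi^{(n)}(-t,z)-\psi^{(n)}(t,z)\ge t^m$ for $t\in[0,1]$. Hence the loss is totally nonflat of order $m$, and Theorem 5.2 gives the lower bound on $\operatorname{cal}_{\mathcal L}$.

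Integrating (13) in the second variable up to $+\infty$ also gives
$$\psi^{(3)}(z_1,z_2)\ge g(z_1)+\tfrac12g(z_2).\tag{14}$$

### D.3 A nearly optimal tie

Constants below may depend on the loss but not on $\varepsilon$. For small $\varepsilon>0$, put
$$\lambda=e^{-b\delta_0/\varepsilon},\qquad q=\frac{(1+\varepsilon,\ 1-\varepsilon,\ \lambda)}{2+\lambda}.$$
Let $W(x,y)=(2+\lambda)\,C_q^{(3)}(x,y,0)$, that is,
$$W(x,y)=(1+\varepsilon)\psi^{(3)}(x-y,x)+(1-\varepsilon)\psi^{(3)}(y-x,y)+\lambda\psi^{(3)}(-x,-y).$$
At $x=y=\lambda^{-1/2}$, this equals $2g(0)+2g(x)+2\lambda g(-x)=2g(0)+O(\varepsilon)$.

Now choose $(x,y)$ with $W(x,y)\le\inf W+\lambda$, and put $t=x-y$. By (14),
$$2g(0)+O(\varepsilon)\ge W(x,y)\ge(1-\varepsilon)\Big(g(t)+g(-t)+\frac{g(x)+g(y)}2\Big)+\lambda g(-x).$$
So each of the nonnegative quantities $g(t)+g(-t)-2g(0)$, $g(x)$, $g(y)$ and $\lambda g(-x)$ is $O(\varepsilon)$. For small $\varepsilon$ and some $c>0$, it follows that
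$$|t|\le\tfrac12,\qquad \min\{x,y\}\ge e^{c/\varepsilon},\qquad x\le1/\lambda.$$
Thus $s:=\delta(x)=\delta_0/\log x$ satisfies $s\ge\varepsilon/b$ and $s=O(\varepsilon)$.

Between $x$ and $y$, both $|g'|$ and $|\delta'|$ are at most $e^{-c/\varepsilon}$. Also $\lambda|g(-x)-g(-y)|\le\lambda$. Substituting the formulas for $g$ and $\theta$, we obtain, for some $c'>0$,
$$W(x,y)-W(x,x)=2b\sum_{\substack{2\le j\le m+1\\ j\text{ even}}}s^{\alpha_j}t^j-2\varepsilon\sum_{\substack{1\le j\le m\\ j\text{ odd}}}s^{\alpha_j}t^j+O(e^{-c'/\varepsilon}).$$
Put $U_j=s^{\alpha_j}|t|^j$, with $U_0=s^{\alpha_0}$. For odd $j$, (12) and the AM–GM inequality give
$$2\varepsilon U_j\le2bsU_j\le b\,(U_{j-1}+U_{j+1}).$$
Summing over odd $j$, we find that $W(x,y)-W(x,x)\ge-bs^{\alpha_0}-O(e^{-c'/\varepsilon})$. Therefore
$$W(x,x)-\inf W=O(\varepsilon^{\alpha_0}).$$

Label $2$ has the top score in $(x,x,0)$, and $\max q-q_2=2\varepsilon/(2+\lambda)\ge2\varepsilon/3$. Passing to $k$ labels by (2), we conclude that
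$$\operatorname{cal}_{\mathcal L}(2\varepsilon/3)=O\big(\varepsilon^{(m+1)^2/2}\big)$$
as $\varepsilon\downarrow0$. This is the required upper bound. ∎
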